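\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\BC}{{\mathbb C}}
\newcommand{\BR}{{\mathbb R}}
\newcommand{\BH}{{\mathbb H}}
\newcommand{\cC}{{\mathcal C}}
\newcommand{\cE}{{\mathcal E}}
\newcommand{\cK}{{\mathcal K}}
\newcommand{\cL}{{\mathcal L}}
\newcommand{\cR}{{\mathcal R}}
\newcommand{\cS}{{\mathcal S}}
\newcommand{\cV}{{\mathcal V}}
\newcommand{\cW}{{\mathcal W}}
\newcommand{\cX}{{\mathcal X}}
\newcommand{\PRO}{\mathcal{PRO}}
\newcommand{\la}{\lambda}
\newcommand{\ep}{\varepsilon}
\newcommand{\one}{\mathbf 1}
\newcommand{\ov}{\overline}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
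\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\kr}{Ker}
\DeclareMathOperator{\Lip}{Lip}

\begin{document}

\title[Convex invertible cones in two variables]{Convex invertible cones of bounded matrix size do not generate the positive real odd functions of two variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
By Foster's theorem, every positive real odd function of one variable is obtained from $z$ by sums, positive multiples and inverses. We show that in two variables this fails even approximately, and even if the operations may be carried out on matrix functions of any fixed size. The matrix size needed to approximate all scalar positive real odd functions of degree $n$ in each variable grows linearly with $n$. Consequently, networks of bounded treewidth cannot approximate all two-variable reactance functions, matrix products of bounded size cannot approximate all contractive polynomials on the bidisk, and And\^o's inequality does not follow from the operator algebra axioms for matrices of any bounded size. The main tool is a stability theorem for functions that are additive on low rank matrices.
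\end{abstract}

\maketitle

\section{Introduction}

Foster \cite{F24} discovered that a lossless one-port never requires a complicated circuit. Its impedance is a positive real odd ($\PRO$) function, and every such function is a sum of terms $az$ and $az/(z^2+\omega^2)$ with $a\geq0$. In the language of Cohen and Lewkowicz \cite{CL07}, $\PRO$ is the convex invertible cone generated by $z$. Ter Horst and Naud\'e \cite{tHN} studied this structure for the class $\PRO_m$ of $m\times m$ matrix functions. They proved that $\PRO_m$ consists of the functions
\begin{equation}\label{Foster}
F(z)=zQ+R+\sum_{j=1}^s\frac{zQ_j+R_j}{z^2+\omega_j^2},\qquad -\omega_jQ_j\leq iR_j\leq \omega_jQ_j,
\end{equation}
with $\omega_j\geq0$, real $Q,Q_j\geq0$ and real skew-symmetric $R,R_j$. The inequalities express that the residues at $\pm i\omega_j$ are positive semidefinite. Hence $F$ can be built from $z$ and skew-Hermitian constants by sums, inverses and congruences $F\mapsto S^*FS$. No matrix larger than $m\times m$ is needed, however large the degree of $F$ may be.

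Circuits with two independent frequency variables, such as those that mix lumped elements and transmission lines, lead to $\PRO$ functions of two variables \cite{OK60}. These are the real rational functions $f(z_1,z_2)$ with $f(-z)=-f(z)$ and $\re f(z)\geq0$ for $\re z_1,\re z_2>0$. They again form a convex invertible cone, and each of them is the impedance of a lossless network \cite{K66,K89}. The known syntheses, however, connect all elements at once, through a multi-port whose size grows with the degree. In this paper we ask whether that is necessary. Can one generate the two-variable class, at least approximately, by cone operations on matrix functions of a bounded size?

The answer is no. Let $\cC_m$ be the set of functions obtained from $z_1$, $z_2$ and constants with positive semidefinite real part by any number of sums, inverses and congruences, using only matrices of size at most $m$. Our main result, Theorem \ref{T:Main}, states that
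\begin{quote}
\emph{for every $m$ there is a scalar $\PRO$ function of two variables, of degree at most $1200m$ in each variable, that is not a pointwise limit of functions from $\cC_m$.}
\end{quote}
Size $2n+1$ suffices for degree $n$, so the order of growth is sharp. By \eqref{Foster}, so is the number of variables. Section \ref{S:Appl} contains consequences for the graphs of networks, for the factorization of polynomials, for And\^o's inequality and for the Lyapunov order.

The closest earlier results known to us concern the smallest sizes. Prasolov and Skopenkov \cite[Example 2.8]{PS11} observed that a bridge with three kinds of elements has no exact series-parallel equivalent. Obstructions to the cascade factorization of multivariable lossless two-ports go back at least to Basu and Fettweis \cite{BF85}. More recently, obstructions for products of $2\times2$ matrices were found in multivariable quantum signal processing \cite{NKKMG,LW25}. We are not aware of an earlier obstruction that holds for every size, allows branching, and survives limits.

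The limits are the main difficulty. A construction in $\cC_m$ splits the energy kernel of a function along a tree of kernels of rank at most $2m$, see Section \ref{S:Pre}. In Section \ref{S:Rigid} we construct a function for which the median eigenvalue of an associated Hermitian matrix is additive along every such tree. The median is $1$ at the root and $0$ at the leaves, so there is no exact construction. Approximating constructions can be arbitrarily deep, and their errors cannot be added up vertex by vertex. The main work, in Section \ref{S:Trees}, is to prove that additivity on low rank matrices is stable, uniformly in the depth. That proof uses compactness, and it gives no explicit lower bound for the approximation error.

\section{Preliminaries about cones and energy kernels}\label{S:Pre}

Write $\BC_+$ for the open right half plane. For $m\geq1$, let $\cC_m$ be the smallest set of square matrix functions on $\BC_+^2$, of sizes at most $m$, with the following properties:
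\begin{itemize}
\item[(i)] it contains the scalar functions $z_1,z_2$ and the constant complex matrices $Y$ with $Y+Y^*\geq0$;
\item[(ii)] it is closed under sums of functions of equal size;
\item[(iii)] with $F$ it contains $F^{-1}$, provided that $\det F\not\equiv0$;
\item[(iv)] with $F$ it contains $S^*FS$, for every constant complex matrix $S$ that has the appropriate number of rows and at most $m$ columns.
\end{itemize}
Thus resistors, gyrators and ideal transformers are all allowed. Every $F\in\cC_m$ is holomorphic and satisfies $F+F^*\geq0$. Indeed, in (iii) the function $\det F$ has no zeros, by Hurwitz's theorem applied to $\det(F+\ep I)$.

We write $\ov{\cC}_m$ for the closure under locally uniform convergence. By Montel's theorem, pointwise convergence gives the same closure. The set $\ov\cC_m$ also satisfies (i)--(iv). It is closed under Schur complements with an invertible pivot block, since these have the form $\lim_{\ep\downarrow0}(S^*(F+\ep I)^{-1}S)^{-1}$. By the Herglotz representation, $\ov\cC_1$ contains every holomorphic function with positive real part that depends on only one of the variables.

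A kernel $\Phi(z,\zeta)$ on $\BC_+^2$ has \emph{rank at most $r$} if this holds for its restriction to every finite set. We call it \emph{elementary} if it has one of the forms
\begin{equation}\label{Elem}
g(\zeta)^*g(z),\qquad (z_1+\ov\zeta_1)\,g(z)\ov{g(\zeta)},\qquad (z_2+\ov\zeta_2)\,g(z)\ov{g(\zeta)},
\end{equation}
with $g$ holomorphic, vector valued in the first case and scalar in the others. We refer to these as types $0$, $1$ and $2$. An \emph{energy tree of rank $r$} for $\Phi$ is a finite rooted tree in which each vertex has at most two children and carries a kernel of rank at most $r$. The root must carry $\Phi$, the leaves must carry elementary kernels, and every vertex that is not a leaf must carry the sum of the kernels of its children.

\begin{lemma}\label{L:Energy}
If $f\in\cC_m$ is scalar, then $f(z)+\ov{f(\zeta)}$ has an energy tree of rank $2m$.
\end{lemma}

\begin{proof}[\bf Proof]
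For $F\in\cC_m$ and a holomorphic vector function $u$, the kernel
\[
\Phi_{F,u}(z,\zeta)=u(\zeta)^*\big(F(z)+F(\zeta)^*\big)u(z)
\]
has rank at most $2m$. It is elementary for the functions in (i), and
\[
\Phi_{F+G,u}=\Phi_{F,u}+\Phi_{G,u},\qquad \Phi_{F^{-1},u}=\Phi_{F,F^{-1}u},\qquad \Phi_{S^*FS,u}=\Phi_{F,Su}.
\]
By induction on the construction of $F$, every $\Phi_{F,u}$ has an energy tree of rank $2m$. Take $F=f$ and $u=1$.
\end{proof}

We also use two facts about semialgebraic sets \cite[Sections 2.8, 9.1 and 9.3]{BCR}. First, semialgebraic maps do not increase dimension, and the dimension of the domain is at most that of the image plus the largest dimension of a fiber. Second, a semialgebraic set has a finite partition into smooth submanifolds, called strata, that is compatible with any finitely many given semialgebraic subsets and has the following property: a stratum that meets the closure of another stratum has smaller dimension than the latter.

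\section{Trees of low rank matrices}\label{S:Trees}

In this section $\BH=\BC^{N\times N}$ is regarded as a real Euclidean space, with Frobenius norm $|\cdot|$, and $\cR_r\subset\BH$ is the set of matrices of rank at most $r$. Let $\cL\subset\BH$ be a real subspace. A function $\la:\BH\to\BR$ is called \emph{$M$-additive on $\cL$} if it is Lipschitz, satisfies $\la(tx)=t\la(x)$ for all $t\in\BR$ and $x\in\BH$, and
\[
\la(x+y)=\la(x)+\la(y)\quad\text{for } x,y\in\cL \text{ with } \rank x+\rank y\leq M.
\]
The same identity then holds for any number of terms in $\cL$ whose ranks add up to at most $M$.

An \emph{$r$-tree} $\tau$ is a finite rooted tree in which each vertex $v$ has at most two children and carries a matrix $x_v\in\cR_r$. The matrix at the root is denoted by $x_\tau$. The \emph{source} at $v$ is
\[
w_v=x_v-\sum_{u\text{ child of }v}x_u\in\cR_{3r}.
\]
Thus $x_v$ is the sum of the sources in the subtree $\tau_v$ rooted at $v$. For a closed convex cone $\cK\subset\BH$ we define the \emph{mass}, the \emph{error} and the \emph{defect} of $\tau$ by
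\[
T(\tau)=\sum_v|w_v|,\qquad E_\cK(\tau)=\sum_v\dist(w_v,\cK),\qquad D(\tau)=\la(x_\tau)-\sum_v\la(w_v).
\]
Put $T_v=T(\tau_v)$. Note that $|x_v|\leq T_v$ and $\dist(x_v,\cK)\leq E_\cK(\tau_v)$. Subtrees of mass zero can be deleted, and adding a linear functional to $\la$ does not change $D$.

\begin{theorem}\label{T:Stab}
Let $\la$ be $12r$-additive on $\cL$. For every $\ep>0$ there is a constant $K$ such that all $r$-trees $\tau$ satisfy
\[
|D(\tau)|\leq \ep\, T(\tau)+K E_\cL(\tau).
\]
\end{theorem}

If $E_\cL(\tau)=0$, then additivity at each vertex gives $D(\tau)=0$. The point of the theorem is that $K$ does not depend on the number of vertices. We will zoom in on a nonzero matrix near which defect is produced, and there lower the rank by taking Schur complements. This requires three lemmas.

\begin{lemma}\label{L:Comp}
Let $\cX$ be a closed cone, not necessarily convex, in a Euclidean space. Let $\varphi,\chi\geq0$ be continuous and positively homogeneous on $\cX$, with $\varphi=0$ wherever $\chi=0$. Consider a sequence of finite families $(x_i)$ in $\cX$. If $\sum_i|x_i|$ stays bounded and $\sum_i\chi(x_i)\to0$, then $\sum_i\varphi(x_i)\to0$.
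\end{lemma}

\begin{proof}[\bf Proof]
By compactness of the unit sphere, for every $\delta>0$ there is a $K$ with $\varphi(x)\leq\delta|x|+K\chi(x)$ on $\cX$.
\end{proof}

Suppose that $\la$ is $M$-additive on a subspace. We will apply the lemma to quadruples of matrices of total rank at most $M$. Here $\varphi$ is the modulus of the difference between $\la$ of the sum and the sum of the values of $\la$, and $\chi$ is the sum of the distances to the subspace. We refer to this application as \emph{asymptotic additivity}.

\begin{lemma}\label{L:Var}
Let $\|\cdot\|$ be a Euclidean norm on $\BH$ and let $\sigma>0$. Suppose that each vertex $v$ of a finite rooted tree $I$ carries a weight $T_v>0$, a point $y_v$ with $\|y_v\|\leq\sigma$, and a finite family $O_v$ of pairs $(t,y)\in(0,\infty)\times\BH$, such that
\[
T_v(1,y_v)=\sum_{u\text{ child of }v}T_u(1,y_u)+\sum_{(t,y)\in O_v}t(1,y).
\]
Set
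\[
\Sigma=\sum_v\sum_{(t,y)\in O_v}t\,\sigma\max(\sigma,\|y\|),\qquad
\Delta_v\varphi=T_v\varphi(y_v)-\sum_{u\text{ child of }v}T_u\varphi(y_u).
\]
Let $\varphi$ be a $C^2$ map from the ball $\|y\|\leq\sigma$ to a Euclidean space, with $\varphi(0)=0$, $\varphi'(0)=0$ and $|\varphi''(y)[h,h]|\leq2c\|h\|^2$. Then $\sum_v|\Delta_v\varphi|\leq10c\Sigma$.
\end{lemma}

\begin{proof}[\bf Proof]
Let $\ell_v(y)=\varphi(y_v)+\varphi'(y_v)(y-y_v)$. Then
\[
\Delta_v\varphi=\sum_{u\text{ child of }v}T_u\big(\ell_v(y_u)-\varphi(y_u)\big)+\sum_{(t,y)\in O_v}t\,\ell_v(y).
\]
The first sum has norm at most $cV_v$, where $V_v=\sum_uT_u\|y_u-y_v\|^2$. Since $|\ell_v(y)|\leq c\sigma^2+2c\sigma(\|y\|+\sigma)$, the norms of the second sums add up to at most $5c\Sigma$. For the particular function $\varphi=\|\cdot\|^2$ we have $c=1$, the first sum equals $-V_v$, and $\sum_v\Delta_v\varphi\geq0$ by telescoping. Hence $\sum_vV_v\leq5\Sigma$, and the claim follows.
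\end{proof}

\begin{lemma}\label{L:Touch}
Let $\cV\subset\BH$ be stratified as in Section \ref{S:Pre}. Let $G:\BH\to[-\infty,\infty)$ be upper semicontinuous, equal to $-\infty$ outside $\{x\in\cV:|x|\leq1\}$, and positive somewhere. Then there are a point $x_0\in\cV$, a linear functional $\alpha$ and a number $\eta>0$ such that $G(x_0)-2|\alpha|\geq\eta$ and
\begin{equation}\label{Touch}
G(x_0+y)\leq\Psi(y):=G(x_0)-\alpha(y)-\eta\big(|y|^2+|y^\perp|\big),\qquad y\in\BH.
\end{equation}
Here $y=y^\parallel+y^\perp$ is the orthogonal decomposition in which $y^\parallel$ is tangent at $x_0$ to the stratum that contains $x_0$.
\end{lemma}

\begin{proof}[\bf Proof]
Let $\gamma=\max G$. Let $\Gamma$ be the set of functions $g$ on the ball $|x|\leq2$ such that $\Lip g<\gamma/5$ and $g(x)-c|x|^2$ is convex for some $c>0$. Among all $g\in\Gamma$ and all maximizers $x_0$ of $G+g$, choose a pair for which the stratum $S$ containing $x_0$ has the largest dimension. Note that $G(x_0)>3\gamma/5$.

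Write $y=x-x_0$. Near $x_0$ the stratum $S$ is a graph $y^\perp=\beta(y^\parallel)$, where we may take $\beta$ smooth and compactly supported, with $\beta(0)=0$ and $\beta'(0)=0$. The function $d(x)=|y^\perp-\beta(y^\parallel)|$ is Lipschitz, and it is a supremum of smooth functions with uniformly bounded Hessians. So for some $c_1>0$ the function $d+c_1|y|^2$ is convex and at least $|y^\perp|$.

Fix $\eta_0>0$ such that $g_0=g-\eta_0|y|^2\in\Gamma$. For small $\eta_1>0$ we also have $g_1=g_0+\eta_1d\in\Gamma$. Any maximizer $x_1$ of $G+g_1$ satisfies
\[
\eta_0|x_1-x_0|^2\leq\eta_1d(x_1).
\]
If $\eta_1$ is small, then $x_1$ is therefore so close to $x_0$ that it lies in $S$ or in a stratum of larger dimension. Our choice excludes the latter. Thus $d(x_1)=0$, and so $x_1=x_0$.

Finally, $g_0(x)\geq g_0(x_0)+\alpha(y)+c_2|y|^2$ for some $c_2>0$ and some $\alpha$ with $|\alpha|<\gamma/5$. Since $x_0$ maximizes $G+g_1$, we obtain
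\[
G(x_0+y)\leq G(x_0)-\alpha(y)-(c_2-\eta_1c_1)|y|^2-\eta_1|y^\perp|.
\]
Take $\eta_1<c_2/c_1$ and $\eta=\min(\gamma/5,\ \eta_1,\ c_2-\eta_1c_1)$.
\end{proof}

\begin{remark}
Lemma \ref{L:Var} is a version of the familiar estimate of second differences along a martingale by a convex control function, cf.\ \cite[Lemma 2.4]{KKV}. Touching a limiting value function with a test function, as we do by means of Lemma \ref{L:Touch}, is a standard method in the theory of viscosity solutions.
\end{remark}

\begin{proof}[\bf Proof of Theorem \ref{T:Stab}]
We use induction on $r$, for all $N$, $\cL$ and $\la$ simultaneously. The case $r=0$ is trivial. Let $r\geq1$, scale $\la$ so that $|\la(x)|\leq|x|$, and suppose that the claim fails for some $\ep\in(0,1]$. Then $\cL\neq\BH$. Since $|D|\leq2T$, there is a sequence of $r$-trees with
\[
T=1,\qquad |D|\geq\ep,\qquad E_\cL\to0.
\]
We suppress the index $k$ of such sequences and pass to subsequences freely. The symbol $o(1)$ refers to $k\to\infty$. Let $\pi$ be the orthogonal projection onto $\cL^\perp$. Put $C=1+32/\ep$, and call a tree \emph{regular} if $T_v\leq C|x_v|$ for all $v$.

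\smallskip
\emph{Step 1: Reduction to regular trees.}
Attach a new root that carries the matrix $0$. This leaves $D$ unchanged, and now $T\leq2$, while still $E_\cL\to0$. Work from the leaves upward, and cut the edge above $v$ whenever the tree that is still attached at $v$ has mass greater than $C|x_v|$. After such a cut, $x_v$ becomes part of the source of its parent. We keep the notation $w_v$ for the sources before cutting.

The tree falls apart into pieces $P$, all of whose proper subtrees are regular. The root matrix of each piece satisfies $C|x_P|\leq T(P)$, and $\sum_PT(P)\leq2+\sum_P|x_P|$. Hence $\sum_P|x_P|\leq\ep/16$. Let $\partial P$ be the set of children that were cut off from $P$, and put
\begin{align*}
a_P&=\Big|\sum_{v\in P}\la(w_v)\Big|, &
b_P&=|x_P|+\sum_{u\in\partial P}|x_u|,\\
c_P&=b_P+\sum_{v\in P}|w_v|, &
e_P&=2\sum_{v\in P}|\pi w_v|+\sum_{u\in\partial P}|\pi x_u|-|\pi x_P|.
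\end{align*}
Since $x_P=\sum_{v\in P}w_v+\sum_{u\in\partial P}x_u$, we have $e_P\geq\sum_{v\in P}|\pi w_v|$. Moreover,
\[
\sum_Pa_P\geq\ep,\qquad \sum_Pb_P\leq\ep/8,\qquad \sum_Pc_P\leq3,\qquad \sum_Pe_P=2E_\cL\to0.
\]
Choose $K_k\to\infty$ with $K_k\sum_Pe_P\to0$. For large $k$, some piece satisfies $a_P-2b_P-K_ke_P>\ep c_P/6$. Select such a piece and rescale it so that $c_P=1$. As $a_P\leq c_P$, we obtain
\begin{equation}\label{Piece}
a_P-2b_P\geq\ep/6,\qquad e_P\to0.
\end{equation}

Take unit vectors $\theta_k\in\cL^\perp$ with $\langle x_P,\theta_k\rangle=|\pi x_P|$, and assume that $\theta_k\to\theta$. Then
\[
\sum_{u\in\partial P}\big(|\pi x_u|-\langle x_u,\theta_k\rangle\big)\leq e_P\to0,
\]
and this sum also tends to zero with $\theta$ in place of $\theta_k$. The zero set of $|\pi x|-\langle x,\theta\rangle$ in $\cR_r$ is $\cW=\cR_r\cap(\cL+[0,\infty)\theta)$. Lemma \ref{L:Comp} therefore gives
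\begin{equation}\label{NearW}
\dist(x_P,\cW)+\sum_{u\in\partial P}\dist(x_u,\cW)\to0.
\end{equation}
Let $x_*$ be an element of least norm in $\{x\in\cW:\pi x=\theta\}$. If this set is empty, let $x_*=0$. Put
\[
\cK=\cL+[0,\infty)x_*\supset\cW,\qquad \cL_1=\cL+\BR x_*.
\]
Let $R$ be a linear projection of $\BH$ onto $\cL$ with $Rx_*=0$. By the minimality of $x_*$ we have $|Rx|\leq2|x|$ on $\cW$. From now on we replace $\la$ by $\la\circ R$. This does not change $\la$ on $\cL$, so it changes $a_P$ by $o(1)$. The new $\la$ is $10r$-additive on $\cL_1$, and $|\la(x)|\leq2|x|$ on $\cW$.

By \eqref{Piece} and \eqref{NearW} we have $E_\cK(P)\to0$. Asymptotic additivity on $\cL_1$ gives
\[
D(P)=\la(x_P)-\sum_{v\in P}\la(w_v)-\sum_{u\in\partial P}\la(x_u)+o(1),
\]
so that $|D(P)|\geq\ep/6-o(1)$. It also shows that, up to $o(1)$, the number $D(P)$ is the sum of the defects of the at most two subtrees directly below the root of $P$. Choose the one whose defect has the larger modulus. Its mass is bounded away from zero, so we can rescale it to mass one. Changing the sign of $\la$ if necessary, we arrive at a sequence of regular $r$-trees with
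\begin{equation}\label{Reg}
T=1,\qquad E_\cK\to0,
\end{equation}
and $\liminf D>0$.

\smallskip
\emph{Step 2: An extremal sequence.}
For $x\in\BH$, let $G(x)$ be the supremum of $\limsup D$ over all sequences of regular $r$-trees that satisfy \eqref{Reg} and $x_\tau\to x$. Put $G(x)=-\infty$ if there is no such sequence. By a diagonal argument, $G$ is upper semicontinuous and each finite supremum is attained. By Step 1, $G$ is positive somewhere. If $G(x)>-\infty$, then $x\in\cK\cap\cR_r$ and $1/C\leq|x|\leq1$.

Stratify $\cV=\cL_1\cap\cR_r$ so that the rank is constant on each stratum and each stratum is contained in $\cL$ or disjoint from it. Lemma \ref{L:Touch} provides a point $x_0\neq0$ in a stratum $S$, together with $\alpha$, $\eta$ and $\Psi$. For every $\ep_1>0$ there is a $K_1$ such that all regular $r$-trees of mass $T>0$ satisfy
\begin{equation}\label{Sub}
D(\tau)\leq T\,\Psi(x_\tau/T-x_0)+\ep_1T+K_1E_\cK(\tau).
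\end{equation}
Otherwise, counterexamples of mass one with convergent root matrices would contradict \eqref{Touch}.

Fix a sequence of regular $r$-trees $\tau$ with \eqref{Reg}, $x_\tau\to x_0$ and $D(\tau)\to G(x_0)$. Put $\cL_2=\cL+\BR x_0$. Then $S\subset\cL_2$, and we claim that
\begin{equation}\label{E2}
E_{\cL_2}(\tau)\to0.
\end{equation}
If $x_0\notin\cL$, this holds because $\cL_2=\cL_1\supset\cK$. If $x_0\in\cL$, sum the inequality $|\pi w|\leq\langle w,\theta\rangle+2\dist(w,\cK)$ over the sources and use $\langle x_\tau,\theta\rangle\to0$.

\smallskip
\emph{Step 3: A problem of smaller rank.}
Let $s=\rank x_0$, so that $1\leq s\leq r$. After unitary changes of basis on the left and on the right, $x_0=\diag(a,0)$ with $a$ invertible of size $s$. Partition all matrices accordingly, and put $\kappa x=x_{22}$. The matrices in $\kr\kappa$ have rank at most $2s$. Hence $\la$ is linear on $\cL_2\cap\kr\kappa$. After subtracting a linear functional we may assume that it vanishes there. In particular, $\la(x_0)=0$.

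Let $\cL'=\kappa\cL=\kappa\cL_2$. Choose a linear map $J:\kappa\BH\to\cL$ such that $\kappa J$ is the identity on $\cL'$, and put $\la'=\la\circ J$. For $x'\in\cL'$ we have $\rank Jx'\leq\rank x'+2s$. Thus $\la'$ is $(12r-4s)$-additive on $\cL'$. For $x\in\cL_2$ we have $J\kappa x-x\in\cL_2\cap\kr\kappa$, and so
\begin{equation}\label{Descend}
\la'(\kappa x)=\la(x),\qquad x\in\cL_2\cap\cR_{3r}.
\end{equation}
Let $c_0$ be the operator norm of $a^{-1}$. The induction hypothesis applies to $(r-s)$-trees, $\cL'$ and $\la'$. Let $K'$ be the constant that it gives for
\[
\ep'=\frac{\eta}{4(41+40c_0)},
\]
and fix $\delta\in(0,1]$ with $40\delta(K'+\Lip\la')\leq\eta/4$.

Put $Q(y)=y_{21}a^{-1}y_{12}$ and, for small $y$,
\[
Q_1(y)=Q(y^\parallel),\qquad Q_2(y)=y_{21}(a+y_{11})^{-1}y_{12}-Q_1(y).
\]
The Schur complement of $x_0+y$ is $\kappa y-Q_1(y)-Q_2(y)$. Along a smooth curve $x(t)$ in $S$ with $x(0)=x_0$ the rank equals $s$, so the Schur complement vanishes. Hence $\kappa x(t)=t^2Q(\dot x(0))+o(t^2)$. The left hand side lies in $\cL'$. It follows that
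\begin{equation}\label{Tangent}
\kappa y^\parallel=0\quad\text{and}\quad Q_1(y)\in\cL'\qquad\text{for all }y\in\BH.
\end{equation}

Let $L=\max(1,2c_0/\delta)$ and $\|y\|^2=|y|^2+L^2|y^\perp|^2$. Then $|Q_1''[h,h]|\leq2c_0\|h\|^2$ and
\[
|Q_2''(0)[h,h]|=2|Q(h)-Q(h^\parallel)|\leq4c_0|h|\,|h^\perp|\leq\delta\|h\|^2.
\]
Fix $\sigma\in(0,1/L]$ so small that on the ball $\|y\|\leq\sigma$ the matrix $a+y_{11}$ is invertible and $|Q_2''(y)[h,h]|\leq2\delta\|h\|^2$. All these constants are independent of $k$.

\smallskip
\emph{Step 4: Defect is produced near $x_0$.}
In the trees fixed in Step 2, put $y_v=x_v/T_v-x_0$. Let $I$ be the set of vertices $v$ such that $v$ and all its ancestors satisfy $\|y_v\|\leq\sigma$. It contains the root for large $k$. Let $\partial I$ be the set of vertices outside $I$ whose parent is in $I$. Put
\begin{gather*}
\mu=\sum_{v\in I}|w_v|,\qquad \cE=\mu+\sum_{u\in\partial I}T_u\big(|y_u|^2+|y_u^\perp|\big),\\
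D_0=\la(x_\tau)-\sum_{v\in I}\la(w_v)-\sum_{u\in\partial I}\la(x_u).
\end{gather*}
Then $D(\tau)=D_0+\sum_{u\in\partial I}D(\tau_u)$. Also,
\[
\sum_{u\in\partial I}T_u=1-\mu,\qquad \Big|\sum_{u\in\partial I}T_uy_u\Big|\leq2\mu+o(1),\qquad \cE\leq6.
\]
Applying \eqref{Sub} to the regular trees $\tau_u$, we find
\[
\sum_{u\in\partial I}D(\tau_u)\leq(1-\mu)G(x_0)+2|\alpha|\mu-\eta(\cE-\mu)+o(1).
\]
Since $D(\tau)\to G(x_0)$ and $G(x_0)-2|\alpha|\geq\eta$, we conclude that
\begin{equation}\label{Lower}
D_0\geq\eta\,\cE-o(1).
\end{equation}

\smallskip
\emph{Step 5: The contradiction.}
We apply Lemma \ref{L:Var} to the tree $I$. The family $O_v$ consists of the pairs $(T_u,y_u)$ for the children $u\in\partial I$ of $v$, together with the pair $(|w_v|,\,w_v/|w_v|-x_0)$ if $w_v\neq0$. For a pair of the second kind, $\sigma\max(\sigma,\|y\|)\leq4$. For a pair of the first kind we have $\|y\|>\sigma$. Then $\sigma\|y\|\leq2|y|^2$ if $|y|\geq L|y^\perp|$, and $\sigma\|y\|\leq2|y^\perp|$ otherwise. The weights of all the pairs add up to $1$. Therefore
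\begin{equation}\label{Var}
\sigma^2\leq\Sigma\leq4\cE,\qquad \sum_{v\in I}|\Delta_vQ_1|\leq40c_0\cE,\qquad \sum_{v\in I}|\Delta_vQ_2|\leq40\delta\cE.
\end{equation}

Attach to each $v\in I$ the Schur complement $\kappa x_v-T_vQ_1(y_v)-T_vQ_2(y_v)$ of $x_v$. This defines an $(r-s)$-tree $\tau'$. Its root matrix tends to $0$, and its sources are
\begin{equation}\label{Sources}
w_v'=\kappa w_v+\sum_{u\in\partial I\text{ child of }v}\kappa x_u-\Delta_vQ_1-\Delta_vQ_2.
\end{equation}
By \eqref{Tangent} we have $|\kappa x_u|\leq T_u|y_u^\perp|$ and $\Delta_vQ_1\in\cL'$. So \eqref{E2} and \eqref{Var} give
\[
T(\tau')\leq(41+40c_0)\cE,\qquad E_{\cL'}(\tau')\leq40\delta\cE+o(1).
\]
By the induction hypothesis, the defect $D'$ of $\tau'$ with respect to $\la'$ satisfies
\begin{equation}\label{Upper}
|D'|\leq(\eta/4+40\delta K')\,\cE+o(1).
\end{equation}

It remains to compare $D'$ with $D_0$. Omitting the terms $\Delta_vQ_2$ in \eqref{Sources} changes $\sum_v\la'(w_v')$ by at most $40\delta\cE\Lip\la'$. At each vertex, the remaining terms have total rank at most $5r+3s\leq12r-4s$. Summed over $I$, their norms stay bounded and their distances to $\cL'$ tend to zero. By asymptotic additivity we may thus apply $\la'$ term by term, with total error $o(1)$.

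The values of $Q_1$ lie in $\cL'$ and have rank at most $s$. Hence $\sum_v\la'(\Delta_vQ_1)$ telescopes exactly, to $\la'(Q_1(x_\tau-x_0))=o(1)$. By \eqref{E2}, \eqref{Descend} and Lemma \ref{L:Comp}, we may replace $\la'(\kappa w_v)$ and $\la'(\kappa x_u)$ by $\la(w_v)$ and $\la(x_u)$, again with total error $o(1)$. Finally, $\la(x_\tau)\to\la(x_0)=0$. Altogether,
\[
|D_0-D'|\leq40\delta\cE\Lip\la'+o(1).
\]
With \eqref{Upper} and the choice of $\delta$, this yields $D_0\leq\eta\cE/2+o(1)$. Since $\cE\geq\sigma^2/4$, this contradicts \eqref{Lower}.
\end{proof}

\section{A rigid lossless function}\label{S:Rigid}

Let $Z(z)=\diag(z_1I_n,z_2I_n)$, and let $\one\in\BR^{2n}$ be the vector with all entries equal to $1$. For a real symmetric $2n\times2n$ matrix $A$ we define
\begin{equation}\label{Deff}
\psi(z)=(Z(z)+iA)^{-1}\one,\qquad f(z)=\one^T\psi(z).
\end{equation}
Put $p(z)=\det(Z(z)+iA)$ and $q=pf$. These are polynomials of degree at most $n$ in each variable. We have $\re f>0$ on $\BC_+^2$ and $\re(q\ov p)=0$ on $(i\BR)^2$.

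\begin{theorem}\label{T:Rigid}
Let $r\geq1$ and $n\geq300r$. There is a real positive definite $A$ for which the function $f$ in \eqref{Deff} is not a locally uniform limit of holomorphic functions $f_k$ whose kernels $f_k(z)+\ov{f_k(\zeta)}$ have energy trees of rank $r$.
\end{theorem}

We first choose $A$.

\begin{lemma}\label{L:A}
For $n\geq300r$ there is a real positive definite $A$ with the following properties.
\begin{itemize}
\item[(a)] The functions $\psi_1,\ldots,\psi_{2n},1$ are linearly independent on some set $\Omega\subset\BC_+^2$ of $2n+1$ points.
\item[(b)] There are $n^2$ common zeros of $p$ and $q$ in $(i\BR)^2$ at which the polynomials of degree at most $n-1$ in each variable can take arbitrary values.
\item[(c)] Every Hermitian matrix $X=\diag(X_1,X_2)$ with $n\times n$ blocks that satisfies $\rank(AX-XA)\leq12r$ has an eigenvalue of multiplicity greater than $4n/3$.
\end{itemize}
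\end{lemma}

\begin{proof}[\bf Proof]
We take
\[
A=\begin{bmatrix}\Lambda&B\\B^T&\Lambda\end{bmatrix},\qquad \Lambda=\diag(1,\ldots,n),
\]
with $B\in\BR^{n\times n}$ small. For $B=0$ the matrix $A$ is positive definite, and the entries of $\psi$ are $(z_1+ij)^{-1}$ and $(z_2+ij)^{-1}$, $1\leq j\leq n$. So positivity and (a) hold for all small $B$.

For (b), fix $1\leq j,l\leq n$ and consider the $2n+2$ real equations
\[
\big(A-\diag(sI_n,tI_n)\big)v=0,\qquad \one^Tv=0,\qquad v_j=1,
\]
in the unknowns $(s,t,v)\in\BR^{2n+2}$. For $B=0$ they have the solution $(j,\,l,\,e_j-e_{n+l})$. In the linearized homogeneous system, the first $2n$ equations give $\dot s=\dot t=0$ and show that $\dot v$ is supported on $\{j,n+l\}$. The last two equations then give $\dot v=0$. By the implicit function theorem, the solution persists for small $B$. At $z=(-is,-it)$, the vectors $v$ and $(v,0)$ are null vectors of
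\[
Z(z)+iA\quad\text{and}\quad\begin{bmatrix}Z(z)+iA&\one\\\one^T&0\end{bmatrix},
\]
whose determinants are $p$ and $-q$. We obtain $n^2$ common zeros close to an $n\times n$ grid. The interpolation property holds on the grid, and hence near it.

For (c), put $M=12r$. Consider the semialgebraic set of pairs $(B,X)$ for which $\rank(AX-XA)\leq M$ and all eigenvalues of $X$ have multiplicity at most $4n/3$. For such a pair, the blocks $\Lambda X_j-X_j\Lambda$ and $BX_2-X_1B$ have rank at most $M$. The map $X_j\mapsto i(\Lambda X_j-X_j\Lambda)$ on Hermitian matrices has a kernel of dimension $n$, and the Hermitian matrices of rank at most $M$ form a set of dimension at most $2nM$. So $X$ ranges over a set of dimension at most $2n+4nM$.

Fix $X$, and let $a_\nu$ and $b_\nu$ be the multiplicities of $\nu$ as an eigenvalue of $X_1$ and $X_2$. The real kernel of $B\mapsto BX_2-X_1B$ has dimension at most
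\[
\sum_\nu a_\nu b_\nu\leq\frac14\sum_\nu(a_\nu+b_\nu)^2\leq\frac14\cdot\frac{4n}3\cdot2n=\frac{2n^2}3.
\]
The complex $n\times n$ matrices of rank at most $M$ form a set of real dimension at most $4nM$. Hence the matrices $B$ for which (c) fails form a set of dimension at most
\[
2n+8nM+2n^2/3<n^2,
\]
where we used $n>24M+6$. Thus (c) holds for some arbitrarily small $B$.
\end{proof}

Fix such an $A$. Let $H_1$ be the span of $\psi_1,\ldots,\psi_n$, and let $H_2$ be the span of $\psi_{n+1},\ldots,\psi_{2n}$. For a Hermitian matrix $X=\diag(X_1,X_2)$ define
\begin{align}
\Phi_X(z,\zeta)&=\psi(\zeta)^*\big(XZ(z)+Z(\zeta)^*X\big)\psi(z)\notag\\
&=\begin{bmatrix}\psi(\zeta)\\1\end{bmatrix}^*
\begin{bmatrix}i(AX-XA)&X\one\\\one^TX&0\end{bmatrix}
\begin{bmatrix}\psi(z)\\1\end{bmatrix}.\label{PhiX}
\end{align}
The second identity follows from $Z\psi=\one-iA\psi$. In particular, $\Phi_I=f(z)+\ov{f(\zeta)}$. This gives a decomposition
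\begin{equation}\label{Agler}
f(z)+\ov{f(\zeta)}=K_0(z,\zeta)+(z_1+\ov\zeta_1)K_1(z,\zeta)+(z_2+\ov\zeta_2)K_2(z,\zeta)
\end{equation}
with positive semidefinite kernels $K_j$ that are holomorphic in $(z,\ov\zeta)$, and with $K_0=0$. The next lemma restricts all such decompositions. The degree bounds in its proof go back to Cole and Wermer \cite{CW99}, see also \cite{K11}. The use of boundary zeros to force uniqueness is due to Knese \cite{K10}.

\begin{lemma}\label{L:Unique}
In every decomposition \eqref{Agler} of this kind, $K_0=0$, and for $j=1,2$ the kernel $K_j$ is a finite sum of kernels $g(z)\ov{g(\zeta)}$ with $g\in H_j$.
\end{lemma}

\begin{proof}[\bf Proof]
Substitute $z_j=(1-t_j)/(1+t_j)$ and $\zeta_j=(1-s_j)/(1+s_j)$. Multiply \eqref{Agler} by $\hat p(t)\ov{\hat p(s)}$, where $\hat p=(1+t_1)^n(1+t_2)^np$. We obtain an identity
\[
W=W_0+(1-t_1\ov s_1)W_1+(1-t_2\ov s_2)W_2
\]
on the bidisk, with positive semidefinite kernels $W_j$. The kernel $W$ is a polynomial of degree at most $n$ in each variable, and $W(t,t)=0$ on the torus.

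Write $W[\nu]$ for the coefficient of $t^\nu\ov s^\nu$, and similarly for $W_j$. Integration over the torus gives $\sum_\nu W[\nu]=0$. Moreover, $W_j[\nu]\geq0$ and
\[
W[\nu]=W_0[\nu]+\sum_{j=1}^2\big(W_j[\nu]-W_j[\nu-e_j]\big).
\]
Sum this over a box $[0,n_1]\times[0,n_2]$ with $n_1,n_2\geq n$. The left hand side gives zero, and the right hand side telescopes to a sum of nonnegative terms. Hence $W_0[\nu]=0$ for all $\nu$, and $W_j[\nu]=0$ if $\nu_j\geq n$. For $\nu_2>n$ the identity now reads $W_1[\nu]=W_1[\nu-e_1]$, so these coefficients vanish as well. The same argument applies to $W_2$.

The Taylor coefficient matrices of the $W_j$ are positive semidefinite, so rows with zero diagonal entry vanish. Returning to the half plane, we find that $K_0=0$ and that $p(z)K_1(z,\zeta)\ov{p(\zeta)}$ is a finite sum $\sum h(z)\ov{h(\zeta)}$, where the $h$ are polynomials of bidegree at most $(n-1,n)$.

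Let $\xi$ be one of the common zeros in (b). At $z=\xi+(\ep,\ep)$ we have
\[
\ep\sum|h(z)|^2\leq\re\big(q(z)\ov{p(z)}\big)=O(\ep^2),
\]
so each $h$ vanishes at $\xi$. By (b), the polynomials of bidegree at most $(n-1,n)$ that vanish at all these points form a space of dimension $n(n+1)-n^2=n$. Applied to the decomposition given by $\Phi_I$, the above shows that this space contains the independent polynomials $p\psi_1,\ldots,p\psi_n$. It therefore equals $pH_1$. The proof for $K_2$ is the same.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{T:Rigid}]
Restrict kernels to $\Omega\times\Omega$, so that they become elements of $\BH=\BC^{(2n+1)\times(2n+1)}$. Let $\cL$ be the real space of all the matrices $\Phi_X$. By (a) and \eqref{PhiX},
\[
\rank\Phi_X\geq\rank(AX-XA).
\]
If $\Phi_X=0$, then $X$ commutes with $A$ and $X\one=0$. Then $X\psi=0$, and so $X=0$. Thus $X\mapsto\Phi_X$ is injective.

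For $x\in\BH$, let $\Phi_X$ be the orthogonal projection of $x$ onto $\cL$. Define $\la(x)$ to be the median eigenvalue of $X$, that is, the mean of its two middle eigenvalues. Then $\la$ is Lipschitz, and $\la(tx)=t\la(x)$ for real $t$. Suppose that $\rank\Phi_X+\rank\Phi_Y\leq12r$. By (c), the median of each of the matrices $X$, $Y$ and $X+Y$ is an eigenvalue whose eigenspace has codimension less than $2n/3$. These three eigenspaces have a common nonzero vector, so the medians add. Hence $\la$ is $12r$-additive on $\cL$.

Suppose now that $f_k\to f$ as in the theorem. Adding up the leaves of each type gives a decomposition \eqref{Agler} for $f_k$, with kernels $K_j^{(k)}$. These are locally uniformly bounded on the diagonal, and hence also off it. By Montel's theorem we may assume that they converge to kernels $K_j$, to which Lemma \ref{L:Unique} applies.

Restriction to $\Omega$ turns the energy trees into $r$-trees $\tau_k$, whose only nonzero sources are the leaves. The leaves of type $0$ have total norm at most the trace of $K_0^{(k)}$, which tends to zero. For a leaf $w$ of type $j\in\{1,2\}$, decompose the vector $g|_\Omega$ from \eqref{Elem} orthogonally as $g'+g''$, with $g'\in H_j|_\Omega$. By Lemma \ref{L:Unique}, the sum $\sum|g'|^2$ over these leaves stays bounded, and $\sum|g''|^2\to0$. Replacing $g$ by $g'$ changes $w$ into a matrix $\Phi_X$ with $\rank X\leq1$, for which $\la(\Phi_X)=0$. By the Cauchy--Schwarz inequality, the norms of all these changes add up to $o(1)$.

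It follows that $T(\tau_k)$ is bounded, $E_\cL(\tau_k)\to0$ and $\sum_v\la(w_v)\to0$. The root matrices converge to $\Phi_I$, and $\la(\Phi_I)=1$. Hence $D(\tau_k)\to1$, which contradicts Theorem \ref{T:Stab}.
\end{proof}

\section{The cone structure in two variables}\label{S:Main}

We can now prove the main result.

\begin{theorem}\label{T:Main}
Let $m,n\geq1$.
\begin{itemize}
\item[(i)] There is a scalar $\PRO$ function of two variables, of degree at most $1200m$ in each variable, that does not belong to $\ov\cC_m$.
\item[(ii)] Every scalar $\PRO$ function of two variables of degree at most $n$ in each variable belongs to $\ov\cC_{2n+1}$.
\end{itemize}
\end{theorem}

Part (ii) is a consequence of known realization theory. It is included to show that the linear growth in (i) is optimal. We have not tried to optimize the constant.

\begin{proof}[\bf Proof]
For (i), take $A$ and $f$ from Theorem \ref{T:Rigid} with $r=2m$ and $n=600m$. By Lemma \ref{L:Energy} we have $f\notin\ov\cC_m$. This function is not real, so for $\omega>0$ we put
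\begin{equation}\label{fomega}
f_\omega(z)=\one^T\big(Z(z)+i(A+\omega I)\big)^{-1}\one+\one^T\big(Z(z)-i(A+\omega I)\big)^{-1}\one.
\end{equation}
This is a $\PRO$ function of degree at most $1200m$ in each variable. As $\omega\to\infty$,
\[
f_\omega(z_1-i\omega,z_2-i\omega)\to f(z)
\]
locally uniformly. The substitution $z_j\mapsto z_j-i\omega$ preserves $\ov\cC_m$, because $z_j-i\omega\in\cC_1$. Hence $f_\omega\notin\ov\cC_m$ for all large $\omega$.

For (ii), let $g$ be the given function and put $t_j=(1-z_j)/(1+z_j)$. Then $(1-g)/(1+g)$ is a rational inner function of $t$, of degree at most $n$ in each variable. By Kummert's theorem \cite{K89}, it equals
\[
U_{00}+U_{01}\Delta(t)\big(I-U_{11}\Delta(t)\big)^{-1}U_{10},
\]
where $U$ is unitary of size at most $2n+1$ and $\Delta(t)$ is diagonal with entries from $\{t_1,t_2\}$. Replacing $U$ by $\rho U$, $0<\rho<1$, gives functions $g_\rho$ that tend to $g$ as $\rho\to1$. The matrix $Y=(I-\rho U)(I+\rho U)^{-1}$ has positive definite real part, and a direct computation shows that $g_\rho$ is the Schur complement of $Y+\diag(0,\Delta(z))$ onto its first entry. Thus $g_\rho\in\ov\cC_{2n+1}$, and the claim follows.
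\end{proof}

\section{Networks, factorizations and the Lyapunov order}\label{S:Appl}

In one variable, series-parallel graphs suffice for all $\PRO$ functions. These graphs have treewidth at most two. In two variables no bound on the treewidth is possible, even if arbitrary one-variable elements are available. By a \emph{network} we mean a finite connected graph with two terminals, in which each edge has an admittance that is a holomorphic function with positive real part of either $z_1$ or $z_2$.

\begin{corollary}\label{C:Graph}
The function in Theorem \ref{T:Main}(i) is not a limit of impedances of networks of treewidth less than $m$. Consequently, if the impedances of a family of networks approximate every $\PRO$ function of two variables, then every planar graph is a minor of some member of the family.
\end{corollary}

\begin{proof}[\bf Proof]
Ground one terminal. The nodal admittance matrix then has positive definite real part, and the impedance is the reciprocal of its Schur complement onto the other terminal. Take a tree decomposition with bags of size at most $m$, rooted at a bag that contains this terminal, and eliminate the other vertices from the leaves upward. Starting from the edge admittances, which lie in $\ov\cC_1$, this uses only congruences, sums and Schur complements of matrices indexed by subsets of bags. So the impedance lies in $\ov\cC_m$. The last statement follows because graphs that exclude a fixed planar minor have bounded treewidth \cite{RS86}.
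\end{proof}

Next we turn to polynomials on the bidisk. Let $\cS_m$ be the smallest set of matrix polynomials with at most $m$ rows and columns that contains $t_1$, $t_2$ and the constant contractions, and is closed under products and direct sums within this size limit. It contains all products
\begin{equation}\label{Prod}
C_0\Delta_1(t)C_1\cdots\Delta_l(t)C_l
\end{equation}
of any length, where the $C_j$ are constant contractions, the $\Delta_j$ are diagonal with monomial entries, and all sizes are at most $m$.

In one variable, every scalar polynomial bounded by $1$ on the disk has the form \eqref{Prod} with $m=2$. This classical fact yields von Neumann's inequality, and it underlies quantum signal processing. In two variables, Blecher and Paulsen \cite{BP91} showed that every polynomial of supremum norm less than $1$ has such a factorization for some $m$. The size cannot be bounded, even if one only asks for approximation.

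\begin{corollary}\label{C:Poly}
For every $m$ there is a polynomial in $t_1,t_2$, with supremum norm less than $1$ on the bidisk, that is not a pointwise limit of scalar elements of $\cS_m$.
\end{corollary}

\begin{proof}[\bf Proof]
For $F\in\cS_m$ and a holomorphic vector function $u$, put
\[
\Theta_{F,u}(t,s)=u(s)^*\big(I-F(s)^*F(t)\big)u(t).
\]
This kernel has rank at most $2m$, and
\[
\Theta_{FG,u}=\Theta_{G,u}+\Theta_{F,Gu},\qquad \Theta_{F\oplus G,\,u\oplus v}=\Theta_{F,u}+\Theta_{G,v}.
\]
For the generators of $\cS_m$ it is elementary in the variables $z_j=(1-t_j)/(1+t_j)$. Hence it always has an energy tree of rank $2m$. If $F\not\equiv-1$ is scalar and $u=\sqrt2/(1+F)$, then it equals $g(z)+\ov{g(\zeta)}$ with $g=(1-F)/(1+F)$.

Take $f$ from Theorem \ref{T:Rigid} with $r=2m$. It follows that $(1-f)/(1+f)$ is not in the closure of $\cS_m$. This function is a locally uniform limit of polynomials in $t$ of supremum norm less than $1$. So one of these polynomials is not in the closure either.
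\end{proof}

\begin{remark}
Blecher, Ruan and Sinclair \cite{BRS} characterized unital operator algebras by matrix norms that agree with the operator norm on scalar matrices and satisfy
\[
\|FG\|\leq\|F\|\,\|G\|,\qquad \|F\oplus G\|=\max(\|F\|,\|G\|).
\]
The elements of $\cS_{2m}$ of a given shape, with at most $m$ rows and columns, form an absolutely convex absorbing set that is contained in the unit ball of the supremum norm. The gauges of these sets are matrix norms on $\BC[t_1,t_2]$ that satisfy the above axioms up to size $m$, and $\|t_1\|=\|t_2\|=1$. By Corollary \ref{C:Poly}, some polynomial of supremum norm less than $1$ has gauge at least $1$. Thus And\^o's inequality for two commuting contractions does not follow from the axioms for matrices of any bounded size, whereas von Neumann's inequality follows from those of size two.
\end{remark}

Cohen and Lewkowicz \cite{CL09} proposed to describe the convex invertible cone generated by one matrix through its bicommutant and its Lyapunov inequalities. The case $m=1$ of Theorem \ref{T:Main} already rules out such a description for two commuting generators.

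\begin{corollary}
There are positive definite diagonal matrices $G_1,G_2$, and a real polynomial $G$ in $G_1$ and $G_2$, with the following properties. Every Hermitian $H$ with $HG_j+G_jH\geq0$ for $j=1,2$ satisfies $HG+GH\geq0$, but $G$ is not in the closure of the convex invertible cone generated by $G_1$ and $G_2$.
\end{corollary}

\begin{proof}[\bf Proof]
Take $f_\omega\notin\ov\cC_1$ as in \eqref{fomega}. By Montel's theorem and the identity theorem, there is a finite subset of $(0,\infty)^2$ on which $f_\omega$ cannot be approximated by functions from $\cC_1$. Let $G_j$ be the diagonal matrix of the $j$-th coordinates of these points, and put $G=f_\omega(G_1,G_2)$. By interpolation, $G$ is a real polynomial in $G_1,G_2$. Each element of the generated cone has the form $g(G_1,G_2)$ with $g\in\cC_1$, so $G$ is not in the closure of this cone. Both terms of $f_\omega$ have a decomposition \eqref{Agler} with $K_0=0$. Hence $HG+GH$ is a sum of entrywise products of positive semidefinite matrices with the matrices $HG_j+G_jH$, and the Schur product theorem applies.
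\end{proof}

Our last example shows that the obstruction also occurs for reciprocal systems made of three kinds of material.

\begin{example}
With $A$ as in the proof of Theorem \ref{T:Main}(i), put
\[
h(z_1,z_2,z_3)=\Big(\one^T\big(Z(z)+z_3A\big)^{-1}\one\Big)^{-1}.
\]
Since $A$ is positive definite, $h$ is real, homogeneous of degree one, and has positive real part on $\BC_+^3$. It does not belong to the three-variable analogue of $\ov\cC_m$. Otherwise, substituting $z_3=\ep+i$, letting $\ep\downarrow0$ and inverting would give $f\in\ov\cC_m$.

Now consider a laminate of two conductors in $\BR^d$, with tensors $\sigma_1,\sigma_2$, volume fractions $\theta,1-\theta$ and normal $\nu$. Its effective tensor is obtained by eliminating the last coordinate, through a Schur complement, from
\[
\theta S_1^T\sigma_1S_1+(1-\theta)S_2^T\sigma_2S_2,\qquad
S_1=\begin{bmatrix}I_d&(1-\theta)\nu\end{bmatrix},\quad S_2=\begin{bmatrix}I_d&-\theta\nu\end{bmatrix}.
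\]
So the effective tensors of hierarchical laminates of three isotropic phases $z_1,z_2,z_3$ lie in the three-variable $\ov\cC_{d+1}$. For $m>d$, their diagonal entries cannot approximate $h/h(1,1,1)$. Thus in no fixed dimension do laminates exhaust the normalized homogeneous positive real functions of three variables. See \cite{M20} for related questions about what laminates can achieve.
\end{example}

\begin{thebibliography}{99}

\bibitem{BF85} S. Basu and A. Fettweis, On the factorization of scattering transfer matrices of multidimensional lossless two-ports, \emph{IEEE Trans. Circuits Syst.} 32 (1985).

\bibitem{BP91} D.P. Blecher and V.I. Paulsen, Explicit construction of universal operator algebras and applications to polynomial factorization, \emph{Proc. Amer. Math. Soc.} 112 (1991), 839--850.

\bibitem{BRS} D.P. Blecher, Z.-J. Ruan and A.M. Sinclair, A characterization of operator algebras, \emph{J. Funct. Anal.} 89 (1990), 188--201.

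\bibitem{BCR} J. Bochnak, M. Coste and M.-F. Roy, \emph{Real Algebraic Geometry}, Springer, Berlin, 1998.

\bibitem{CL07} N. Cohen and I. Lewkowicz, Convex invertible cones and positive real analytic functions, \emph{Linear Algebra Appl.} 425 (2007), 797--813.

\bibitem{CL09} N. Cohen and I. Lewkowicz, The Lyapunov order for real matrices, \emph{Linear Algebra Appl.} 430 (2009), 1849--1866.

\bibitem{CW99} B.J. Cole and J. Wermer, Ando's theorem and sums of squares, \emph{Indiana Univ. Math. J.} 48 (1999), 767--791.

\bibitem{F24} R.M. Foster, A reactance theorem, \emph{Bell System Tech. J.} 3 (1924), 259--267.

\bibitem{tHN} S. ter Horst and A. Naud\'e, The convex invertible cone structure of positive real odd rational matrix functions, arXiv preprint, 2020.

\bibitem{KKV} N. Kalton, S.V. Konyagin and L. Vesel\'y, Delta-semidefinite and delta-convex quadratic forms in Banach spaces, arXiv:math/0605549.

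\bibitem{K10} G. Knese, Polynomials with no zeros on the bidisk, \emph{Anal. PDE} 3 (2010), 109--149.

\bibitem{K11} G. Knese, Rational inner functions in the Schur--Agler class of the polydisk, \emph{Publ. Mat.} 55 (2011), 343--357.

\bibitem{K66} T. Koga, Synthesis of finite passive $n$-ports with prescribed two-variable reactance matrices, \emph{IEEE Trans. Circuit Theory} 13 (1966), 31--52.

\bibitem{K89} A. Kummert, Synthesis of two-dimensional lossless $m$-ports with prescribed scattering matrix, \emph{Circuits Systems Signal Process.} 8 (1989), 97--119.

\bibitem{LW25} L. Laneve and S. Wolf, On multivariate polynomials achievable with quantum signal processing, \emph{Quantum} 9 (2025).

\bibitem{M20} G.W. Milton, Some open problems in the theory of composites, arXiv:2008.03394.

\bibitem{NKKMG} B. N\'emeth, B. K\"ov\'er, B. Kulcs\'ar, R.B. Mikl\'osi and A. Gily\'en, On variants of multivariate quantum signal processing and their characterizations, arXiv preprint, 2023.

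\bibitem{OK60} H. Ozaki and T. Kasami, Positive real functions of several variables and their applications to variable networks, \emph{IRE Trans. Circuit Theory} 7 (1960), 251--260.

\bibitem{PS11} M. Prasolov and M. Skopenkov, Tiling by rectangles and alternating current, \emph{J. Combin. Theory Ser. A} 118 (2011); arXiv:1002.1356.

\bibitem{RS86} N. Robertson and P.D. Seymour, Graph minors. V. Excluding a planar graph, \emph{J. Combin. Theory Ser. B} 41 (1986), 92--114.

\end{thebibliography}

\end{document}
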